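\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\QQ{{\mathbb Q}}
\def\PP{{\mathbb P}}
\def\cN{{\mathcal N}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cA{{\mathcal A}}
\def\one{{\mathbf 1}}
\def\TF{{\rm TF}}
\def\Win{W_{\rm in}}
\def\bin{b_{\rm in}}
\def\bout{b_{\rm out}}
\def\ox{{\overline{x}}}
\def\oy{{\overline{y}}}
\def\os{{\overline{s}}}
\def\osig{{\overline{\sigma}}}
\def\ey{{\widehat{y}}}

\title{Predictions determine the in-context mechanism of a generic
transformer with masked linear self-attention and layer normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm that a transformer runs in context is often inferred from its
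predictions, although different weights can give the same predictions. We
prove that the predictions determine the mechanism for almost every
transformer with masked multi-head linear self-attention, layer
normalization before the skip connection, and no feed-forward layers. The
depth is arbitrary, the model dimension is at least four, and there are at
least three in-context samples. Suppose that a second such transformer, which
is no deeper and reads out the same tokens, matches the first within a small
$\varepsilon$ on more random prompts than it has weights. Then it matches,
within $C\varepsilon^\alpha$, the contribution of every layer to the
prediction and, up to a constant factor, every normalization scale that
affects the output. Its width, number of heads and weight magnitudes are
arbitrary. The bounds hold on compact sets of prompts where the scales of the
first transformer are positive, and the constants are neither explicit nor
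uniform in that transformer. We also treat the least squares estimate, which
is not a generic target. Along any semialgebraic path of weights that fits
it, the inverse sample covariance is, on an open set, a polynomial in the
prompt and the reciprocals of the limiting scales. The scales themselves are
not determined in this case.

{\bf keywords} in-context learning, transformer, linear self-attention,
layer normalization, identifiability, least squares
\end{abstract}

\section{Introduction}

A transformer trained on many regression tasks can solve a new task from the
samples in its prompt while its weights stay fixed \cite{Garg}. The usual
explanation of this in-context learning is that the layers execute a learning
algorithm. The usual evidence is a construction of the algorithm, together
with a comparison between the construction and a trained transformer.

\cite{Oswald} constructed gradient descent from linear self-attention, and
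\cite{Ahn} showed that a preconditioned step is optimal for one layer.
\cite{Fu} compared the predictions read from successive layers with the
iterates of Newton's method. \cite{Akyurek} observed that layer normalization
can divide. Using this idea, \cite{Hagiwara1,Hagiwara2} constructed the closed
form solution of simple regression and looked for it in trained transformers.
The analysis in \cite{Hagiwara2} meets two obstacles. First, the
representation is not unique, so the trained weights cannot be compared with
the construction directly. Second, the proposed test is the correlation
between the reciprocal of a normalization scale and the reciprocal of the
sample variance, and it exceeds $0.9$ in only two of ten runs, although nine
runs predict accurately. Both obstacles lead to one question: how much of the
inner computation of a transformer is forced by its predictions?

For sigmoidal feed-forward networks, \cite{Fefferman} recovered a generic
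network from the complex singularities of its output; see also
\cite{Vlacic}. For attention, \cite{Chen,Yau} gave learning guarantees for a
single multi-head layer, and \cite{Roeder} identified the last representation
of a class of models up to a linear map. The closest result is \cite{Henry},
which describes the weights that give exactly the same function as a generic
deep linear attention network. That network has one head per layer and has
neither skip connections nor layer normalization. There are also negative
results. \cite{Wen} showed that accurate transformers for Dyck languages can
have very different attention patterns, and \cite{Petersen} showed that
networks with close outputs need not have close weights.

In this paper, we answer the question for generic weights in the architecture
of \cite{Hagiwara2}, at every depth, provided that the model dimension is at
least four and there are at least three in-context samples. We call the given
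transformer the teacher. A student is any transformer of the same type that
is no deeper and reads out the same tokens. Theorem~\ref{thm:main} states that
a student with small error on sufficiently many random prompts has nearly the
same normalization scales, up to constant factors, and nearly the same
layer-by-layer predictions as the teacher. One scalar output at the last token
is enough for this. With the flatten readout of \cite{Hagiwara2} and at least
as many samples as model dimensions, a single affine map also recovers the
teacher's hidden states of the samples in all layers. The student may be
arbitrarily wide, and we need no regularization and no bound on its weights.
To our knowledge, even exact identifiability was not known for deep multi-head
transformers with skip connections and layer normalization.

We then consider the least squares target. Theorem~\ref{thm:ls} gives a precise
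sense in which its division must be done by layer normalization.
Proposition~\ref{prop:corr} shows that the correlation test can miss this:
closed form solutions of the size used in \cite{Hagiwara2} attain every
correlation in $[0.27,1)$.

Reading a network from its singularities is the idea of \cite{Fefferman}. Here
the singularities come from the square root in layer normalization. We show
that the output of a generic teacher has the largest algebraic degree that its
depth allows. A student therefore needs every one of its square roots, and the
zeros and poles decide what each of them must be.

Section 2 gives the setting, and Section 3 proves the identifiability theorem.
Section 4 treats least squares. Section 5 lists the remaining problems.

\section{Problem setting}

\subsection{Notations}

We write $\one$ for the all-ones vector in $\RR^D$ and put
$\Pi:=I-\one\one^\top/D$. Transposes of complex vectors are taken without
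conjugation. For a ring $R$, we write $R((t))$ for the Laurent series over
$R$. The leading coefficient of a nonzero series is the coefficient of its
lowest power of $t$. We use three standard facts.

\begin{itemize}
\item[(F1)] A first-order condition over the real field is a Boolean
combination of polynomial sign conditions. Semialgebraic families of nonempty
sets have semialgebraic choice functions. A semialgebraic function of small
$t>0$ is a convergent Laurent series in some $t^{1/k}$ \cite{BCR}.

\item[(F2)] Let $s_1,\ldots,s_k$ be nonzero elements of a field $E$ of
characteristic zero such that no nonempty subproduct is a square. Then
$E(\sqrt{s_1},\ldots,\sqrt{s_k})$ has degree $2^k$ over $E$. An element of $E$
with a square root in this field is a square in $E$ times a subproduct
\cite[Ch.~VI]{Lang}.

\item[(F3)] Let $U$ be a smooth complex variety and let $H(y,X)$ be a regular
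map that is affine and surjective in $X$ for each $y\in U$. For $X$ outside a
proper algebraic set, $H(\cdot,X)$ is transversal to a given smooth subvariety
of the target \cite[Sec.~III.10]{Hartshorne}. Also, if an algebraic condition
has codimension at least two in $X$ for each $y$, then it has codimension at
least two in $y$ for $X$ outside a proper algebraic set.
\end{itemize}

\subsection{Prompt}

A prompt consists of $N$ in-context samples $z_n=(x_n,y_n)\in\RR^p\times\RR$
and a last token $z_{N+1}=(u,0)$, where $p\ge1$ and $u\in\RR^p$ is the
prediction point. We regard the prompt as a point $z\in\RR^r$ with
$r=N(p+1)+p$.

\subsection{Transformer structure}

The transformer $\TF(D,L,K)$ has model dimension $D$, $L$ layers and $K$
heads. It starts from $q_{1,n}:=\bin+\Win z_n\in\RR^D$ and computes, for
$l=1,\ldots,L$ and $n=1,\ldots,N+1$,
\begin{align}
G_l&:=\sum_{m=1}^Nq_{l,m}q_{l,m}^\top,\qquad
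h_{l,n}:=\Pi\sum_{k=1}^KX_{l,k}G_lW_{l,k}\,q_{l,n},\label{eq:att}\\
s_{l,n}&:=h_{l,n}^\top h_{l,n}/D,\qquad
\sigma_{l,n}:=\sqrt{s_{l,n}},\label{eq:scale}\\
o_{l,n}&:=h_{l,n}/\sigma_{l,n},\qquad
q_{l+1,n}:=q_{l,n}+o_{l,n}.\label{eq:skip}
\end{align}
We set $o_{l,n}:=0$ if $\sigma_{l,n}=0$. This is the transformer of
\cite{Hagiwara2} written with column vectors. In its notation, the $D\times D$
matrices of a head are $X=W_2^\top$ and $W=(W_3W_1)^\top$. The mask is the
omission of the last token from $G_l$.

Let $\cN$ be the set of tokens that are read out. We allow
$\cN=\{1,\ldots,N+1\}$, which is the flatten readout of \cite{Hagiwara2}, and
$\cN=\{N+1\}$. The output is
\begin{align}
f:=\bout+\sum_{n\in\cN}w_n^\top q_{L+1,n}
=f_0+\sum_{l=1}^L\sum_{n\in\cN}f_{l,n},\qquad
f_{l,n}:=w_n^\top o_{l,n},\label{eq:out}
\end{align}
where $f_0$ is affine in $z$. The partial sums over $l$ are the predictions
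obtained by applying the readout after each layer.

Put $\cN_l:=\{1,\ldots,N+1\}$ for $l<L$ and $\cN_L:=\cN$. The scales that
affect the output are indexed by $\cI:=\{(l,n):n\in\cN_l\}$. By the
\emph{mechanism}, we mean these scales and the terms of (\ref{eq:out}).

\subsection{Teacher, students and training data}

The teacher is a $\TF(D,L,K)$ with weights $\theta$. It is \emph{generic} if
the entries of $\theta$ are algebraically independent over $\QQ$. Almost every
$\theta$ is generic. Let $\Omega$ be the open set of prompts at which the
teacher's scales in $\cI$ are all positive.

A student is a $\TF(D',L,K')$ with the same $\cN$ and arbitrary real weights.
We mark its quantities with primes. Shallower transformers are included,
since layers can be set to zero. The \emph{class of students} is one of the
following.
\begin{itemize}
\item One architecture $\TF(D',L,K')$. Then $J$ denotes its number of weights.
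\item All $D'$ and $K'$ together. Then $J$ denotes the number $J_0(p,N,L)$
defined in Section~\ref{sec:students}.
\end{itemize}
The training prompts $z^{(1)},\ldots,z^{(M)}$ are drawn independently from a
distribution with a density on $\RR^r$. The \emph{training error} of a student
is $\max_i|f'(z^{(i)})-f(z^{(i)})|$.

\section{Identifiability of the mechanism}

\begin{theorem}\label{thm:main}
Let $N\ge3$, $D\ge4$ and $L,K\ge1$. Fix a generic teacher, a class of students
and $M>J$. With probability one over the training prompts, the following
holds. For every compact $\cK\subset\Omega$, there are
$C,\alpha,\varepsilon_0>0$ such that every student with training error at most
$\varepsilon$, where $0\le\varepsilon\le\varepsilon_0$, has these properties
on $\cK$.
\begin{enumerate}
\item[(i)] For each $(l,n)\in\cI$, there is a constant $c_{l,n}>0$ with
$|c_{l,n}\sigma'_{l,n}-\sigma_{l,n}|\le C\varepsilon^\alpha$.
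\item[(ii)] We have $|f'_0-f_0|\le C\varepsilon^\alpha$ and
$|f'_{l,n}-f_{l,n}|\le C\varepsilon^\alpha$ for all $l\le L$ and $n\in\cN$.
\item[(iii)] For the flatten readout with $N\ge D$, there are one matrix $S$
and one vector $b$ such that
$\|Sq'_{l,n}+b-q_{l,n}\|\le C\varepsilon^\alpha$ for all $l\le L+1$ and
$n\le N$.
\end{enumerate}
The numbers $C,\alpha,\varepsilon_0$ may depend on the teacher, the class, the
training prompts and $\cK$, but not on the student.
\end{theorem}

Sections~\ref{sec:runs}--\ref{sec:layers} study the teacher.
Sections~\ref{sec:students} and \ref{sec:compare} compare it with a path of
students, and Section~\ref{sec:finish} completes the proof.

We use genericity in the following way. Suppose that a statement holds for all
values of some block of weights outside a proper algebraic set, and that this
set is defined over the algebraic closure of the field generated by the other
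weights. Then the statement holds for the teacher.

\subsection{Runs of the teacher}\label{sec:runs}

We allow complex prompts and both signs of every square root. Put
$U_1:=\CC^r$ and
\begin{align}
U_{l+1}:=\{(y,(\sigma_{l,n})_{n\in\cN_l}):\ y\in U_l,\
\sigma_{l,n}^2=s_{l,n}(y)\ne0\}.
\end{align}
We call a point of $U_l$ a \emph{run}. The projection $U_l\to\CC^r$ is a local
analytic isomorphism with finite fibers, so $U_l$ is a smooth affine variety
of dimension $r$. Its ring $R_l$ of regular functions is generated by $z$ and
the $\sigma_{k,n}^{\pm1}$ with $k<l$. For $l\le L$, it contains the entries of
$q_{l,n}$, $G_l$, $h_{l,n}$ and $s_{l,n}$. For $l\ge2$, let $\iota$ be the
automorphism of $U_l$ that changes the signs of all $\sigma_{l-1,n}$.

Since $\one^\top o_{l,n}=0$, the functions
\begin{align}
e_n:=\one^\top q_{l,n},\qquad
e:=\one^\top G_l\one=\sum_{m=1}^Ne_m^2\label{eq:e}
\end{align}
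depend on neither $l$ nor the signs. Each $e_n$ is a nonconstant affine
function of $z_n$. The quadric $\{e=0\}$ is irreducible because $N\ge3$.

The layers decouple on large prompts. Let $\zeta$ be a real prompt whose
entries lie in the field generated by the embedding weights, and suppose that
$\xi_n:=\Win\zeta_n\ne0$ for all $n$. Put
$G^\infty:=\sum_{m\le N}\xi_m\xi_m^\top$. Let $h^\infty_{l,n}$ and
$o^\infty_{l,n}$ be the results of applying layer $l$ directly to
$\xi_1,\ldots,\xi_{N+1}$. By genericity, $h^\infty_{l,n}\ne0$. Fix a real
prompt $z^\circ$, and prescribe a sign $\tau_{l,n}$ for each $\sigma_{l,n}$. At
the prompt $z^\circ+\lambda\zeta$, induction on $l$ gives
\begin{align}
q_{l,n}/\lambda\to\xi_n,\qquad h_{l,n}/\lambda^3\to h^\infty_{l,n},\qquad
o_{l,n}\to\tau_{l,n}o^\infty_{l,n}\qquad(\lambda\to\infty).\label{eq:large}
\end{align}
In particular, every sign pattern gives a run when $\lambda$ is large.

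Fix a rational prompt $\zeta^*$ whose tokens are pairwise linearly
independent. For this prompt, genericity shows that the $\xi_n$ are pairwise
independent and that $\one^\top\xi_n\ne0$. Since the $\xi_n$ are real,
${\rm rank}\,G^\infty\ge2$. We will combine this with a simple observation.
\begin{itemize}
\item[($*$)] If $q,\tilde q$ are independent, ${\rm rank}\,G\ge2$ and
$\tilde G\ne0$, then $GWq$ and $\tilde GW\tilde q$ are independent for generic
$W$.
\end{itemize}
Indeed, $Wq$ and $W\tilde q$ can be prescribed freely.

\subsection{Zeros and poles of the scales}

We will show inductively that $U_l$ is irreducible. We denote its function
field by $E_{l-1}$, so that $E_0=\CC(z)$ and
$E_l=E_{l-1}(\sigma_{l,n}:n\in\cN_l)$. A \emph{divisor} of $U_l$ means an
irreducible subvariety of codimension one.

A \emph{place} of $E_{l-1}$ is a valuation $v$ that extends the order of
vanishing along an irreducible hypersurface of $\PP^r\supset\CC^r$. A function
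with $v\ge0$ at every place is constant, because the coefficients of its
minimal polynomial over $E_0$ have no poles on $\PP^r$. There are three kinds
of places.
\begin{itemize}
\item The hypersurface meets $\CC^r$, and $v(\sigma_{k,n})=0$ for all $k<l$ and
all $n$. Then $v$ is the order along a divisor of $U_l$. We call $v$
\emph{interior}.
\item The hypersurface is at infinity. We put $k:=0$ and $j_n:=1$ for all $n$,
and let $\pi$ be the reciprocal of a coordinate of $z$.
\item The hypersurface meets $\CC^r$, and $k<l$ is the first layer in which
some $v(\sigma_{k,m})\ne0$. Then $v$ lies over a divisor of $U_k$ along which
$s_{k,m}$ vanishes. The index $m$ is unique by part (b) below for layer $k$. We
put $\pi:=\sigma_{k,m}$, $j_m:=1$, and $j_n:=0$ for $n\ne m$.
\end{itemize}
We call the last two kinds \emph{exterior}. There are finitely many exterior
places, and for each of them we put $g:=2\max_{n\le N}j_n$.

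\begin{proposition}\label{prop:div}
The varieties $U_1,\ldots,U_{L+1}$ are irreducible. For $l\le L$, we have
$[E_l:E_{l-1}]=2^{|\cN_l|}$ and the following.
\begin{enumerate}
\item[(a)] Each $s_{l,n}$ vanishes along some divisor of $U_l$, and it vanishes
to order one along every such divisor. None of $e,e_1,\ldots,e_{N+1}$ or the
vector $h_{l,n}$ vanishes identically on such a divisor.
\item[(b)] For $n\ne m$, the functions $s_{l,n}$ and $s_{l,m}$ do not vanish
along a common divisor of $U_l$. If $l\ge2$, the same holds for $s_{l,n}$ and
$\iota s_{l,m}$, for all $n$ and $m$.
\item[(c)] At every exterior place of $E_{l-1}$, we have
$v(\pi^{2(g+j_n)}s_{l,n})=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $l$. We assume the claims for earlier layers, that $U_l$
is irreducible, and that no vector $q_{l,n}$ vanishes along a divisor of $U_l$.
For $l=1$, the last assumption holds because the embedding is generic.

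\emph{The Gram matrix.} By (\ref{eq:large}) for $\zeta^*$, the rank of $G_l$ is
at least two on a dense open set. We claim that $G_l$ does not vanish along a
divisor. By (\ref{eq:e}), the image of such a divisor in $\CC^r$ would be dense
in the irreducible quadric $\{e=0\}$. Choose $z^\circ$ with $e_m(z^\circ)=0$
for $m\le N$. Since ${\rm rank}\,\Win\ge2$, we can choose $\zeta$ as in
Section~\ref{sec:runs} with $\one^\top\xi_m=0$ for $m\le N$. Then
$z^\circ+\lambda\zeta$ lies on the quadric. For large $\lambda$,
(\ref{eq:large}) shows that $G_l\ne0$ on all runs over this prompt, and hence
over a neighborhood of it. This proves the claim.

\emph{The matrix $W:=W_{l,1}$.} Put $a_n:=G_lWq_{l,n}$. At a point with
$q_{l,n}\ne0$ and ${\rm rank}\,G_l\ge2$, the equation $a_n=0$ imposes at least
two conditions on $W$. The set of remaining points contains finitely many
divisors. Neither $G_l$ nor $q_{l,n}$ vanishes identically on any of them, so
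neither does $a_n$ for generic $W$. Thus $a_n$ vanishes only in codimension at
least two.

For $m\ne n$, (\ref{eq:large}) shows that $q_{l,n}$ is independent of $q_{l,m}$,
and of $\iota q_{l,m}$, on a dense open set. It is also independent of
$\iota q_{l,n}$ where $e_n\ne0$, because these two vectors have the same
coordinate sum and differ by $2o_{l-1,n}\ne0$. By ($*$), the pairs $(a_n,a_m)$
with $m\ne n$ and all pairs $(a_n,\iota a_m)$ are independent on a dense open
set.

\emph{The matrix $X:=X_{l,1}$.} We have $h_{l,n}=\Pi Xa_n+b_n$, where $b_n$
comes from the other heads. Where $a_n\ne0$, this is a surjective affine map
from $X$ onto the space $\one^\perp$ of dimension $D-1\ge3$. The cone
$h^\top h=0$ is smooth away from the origin. By (F3), the following hold for
generic $X$.
\begin{itemize}
\item The vector $h_{l,n}$ vanishes only in codimension at least two, and the
zeros of $s_{l,n}$ along divisors are simple.
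\item The condition $h_{l,n}\in\CC q_{l,n}$ holds only in codimension at least
two, since $D-2\ge2$. Hence $q_{l+1,n}$ does not vanish along a divisor.
\item On the open set where a pair above is independent, the two vectors $h$
can be prescribed freely. The two functions $s$ therefore have common zeros
there only in codimension two.
\end{itemize}
Moreover, $s_{l,n}$ does not vanish identically on any member of a finite list
of divisors that does not depend on $X$. We put in the list all divisors
outside the above open sets, and all divisors on which $e$ or some $e_m$
vanishes. This proves (a) and (b), except for the existence of a zero.

\emph{Exterior places.} Say that a vector or matrix has order zero if the
minimum of $v$ over its entries is zero. We claim that $\pi^{j_n}q_{l,n}$ and
$\pi^gG_l$ have order zero.

The vectors $\pi^{j_n}q_{k+1,n}$ have no pole. Suppose that $k<i<l$ and that the
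vectors $\pi^{j_n}q_{i,n}$ have no pole. Then $\pi^{g+j_n}h_{i,n}$ has none, so
$o_{i,n}$ has none by (c) for layer $i$. By induction, the layers after $k$ add
no poles to the states.

At infinity, the leading terms of $q_{l,n}$ and $G_l$ are therefore those of
$q_{1,n}$ and $G_1$, and the claim follows. At the other exterior places,
$\pi q_{l,m}$ has the same residue as $h_{k,m}$, which is nonzero by (a). If
$m\le N$, then $\pi^2G_l$ has the nonzero residue of $h_{k,m}h_{k,m}^\top$. The
vectors $q_{l,n}$ with $n\ne m$, and the matrix $G_l$ when $m=N+1$, have order
zero by (\ref{eq:e}) and (a). This proves the claim.

It follows that the residue of $\pi^{2(g+j_n)}s_{l,n}$ is a nonzero polynomial
in the weights of layer $l$. The exterior places do not depend on these
weights, so genericity gives (c).

By (c), the function $s_{l,n}$ has a pole at infinity and no exterior zero.
Hence it has an interior zero, which completes (a). By (a) and (b), no nonempty
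subproduct of the $s_{l,n}$ is a square. Now (F2) gives the degree and the
irreducibility of $U_{l+1}$.
\end{proof}

A nonzero regular function on the irreducible variety $U_l$ cannot vanish on a
continuous family of runs over a real ball. Applying this layer by layer shows
that $\Omega$ is dense. It also shows that the runs with positive scales
identify $E_L$ with a field of functions on any ball in $\Omega$.

\subsection{The output determines the layers}\label{sec:layers}

The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:sum}
Let $a_1,\ldots,a_k\in\RR^D$ be nonzero, and suppose that $a_1$ is independent
of each other $a_i$. Let $b_i\in\one^\perp$, $w_i\in\RR^D$ and $c\in\RR$, with
$\Pi w_1\ne0$. Suppose that the entries of a real matrix $X$ are algebraically
independent over the field generated by these data. Then the vectors
$h_i:=\Pi Xa_i+b_i$ satisfy $\sum_iw_i^\top h_i/\|h_i\|\ne c$.
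\end{lemma}

\begin{proposition}\label{prop:field}
(a) $E_L=E_0(f)$. (b) If $x\in E_L$ and $x^2\in E_{l-1}$, where $l\le L$, then
$x\in E_l$.
\end{proposition}

\begin{proof}
(a) Take the prompt $\lambda\zeta^*$ for a large integer $\lambda$. We show that
its $2^{|\cI|}$ runs have different outputs. Consider two runs with signs
$\tau\ne\tilde\tau$, and mark the second with tildes. Put
$a_n:=G_LW_{L,1}q_{L,n}$. By (\ref{eq:large}) and ($*$), the vector $a_n$ is
independent of $a_m$, and of $\tilde a_m$, whenever $m\ne n$.

If the signs differ only in layer $L$, then $f-\tilde f$ is a nonempty sum of
terms $\pm2\sqrt D\,w_n^\top h_{L,n}/\|h_{L,n}\|$. It is nonzero by
Lemma~\ref{lem:sum} with $X=X_{L,1}$.

Suppose now that the signs differ before layer $L$. By (\ref{eq:e}) and
(\ref{eq:large}),
\begin{align}
(G_L-\tilde G_L)\one/\lambda&\to\sum_{k<L}\sum_{m\le N}
(\tau_{k,m}-\tilde\tau_{k,m})(\one^\top\xi_m)\,o^\infty_{k,m},\\
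q_{L,N+1}-\tilde q_{L,N+1}&\to\sum_{k<L}
(\tau_{k,N+1}-\tilde\tau_{k,N+1})\,o^\infty_{k,N+1}.
\end{align}
One of these sums has a nonzero coefficient, say in layer $k$. The terms from
the other layers do not depend on $X_{k,1}$, and the vectors
$G^\infty W_{k,1}\xi_n$ are pairwise independent. Take the inner product with a
nonzero rational vector in $\one^\perp$. Lemma~\ref{lem:sum} with $X=X_{k,1}$
then shows that this sum is nonzero.

Thus, for large $\lambda$, we have $q_{L,N+1}\ne\tilde q_{L,N+1}$ or
$G_L\one\ne\tilde G_L\one$. Two distinct vectors with the same nonzero
coordinate sum are independent. If $q_{L,N+1}\ne\tilde q_{L,N+1}$, then
$a_{N+1}$ and $\tilde a_{N+1}$ are independent by ($*$). Otherwise they are
independent when $W_{L,1}q_{L,N+1}=\one$, and hence for generic $W_{L,1}$. We
apply Lemma~\ref{lem:sum} with $X=X_{L,1}$ to the last-layer terms of both runs,
taking $a_{N+1}$ as the first vector. This gives $f\ne\tilde f$.

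The outputs remain distinct at nearby prompts. Hence the minimal polynomial of
$f$ over $E_0$ has degree at least $2^{|\cI|}=[E_L:E_0]$.

(b) Let $j$ be the least index with $x\in E_j$, and suppose that $j>l$. By (F2),
$x^2$ is a square in $E_{j-1}$ times $\prod_{m\in T}s_{j,m}$ for a nonempty set
$T$. The automorphism $\iota$ of $U_j$ fixes $x^2\in E_{j-2}$. Therefore
$\prod_{m\in T}s_{j,m}\cdot\prod_{m\in T}\iota s_{j,m}$ is a square in
$E_{j-1}$. But it has a simple zero by Proposition~\ref{prop:div}(a) and (b),
which is a contradiction.
\end{proof}

\subsection{Students of arbitrary width}\label{sec:students}

All students belong to one model with finitely many parameters. Put
$\phi_{1,n}:=(1,z_n)$ and
\begin{align}
\psi_{l,n}&:=\phi_{l,n}\otimes\sum_{m=1}^N\phi_{l,m}\otimes\phi_{l,m},\qquad
\sigma'_{l,n}:=\|A_l\psi_{l,n}\|,\notag\\
\phi_{l+1,n}&:=(\phi_{l,n},\ \psi_{l,n}/\sigma'_{l,n}),\qquad
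f'_{l,n}:=\gamma_{l,n}^\top\psi_{l,n}/\sigma'_{l,n},\label{eq:free}
\end{align}
where division by zero gives zero. The parameters are the matrices $A_l$, the
vectors $\gamma_{l,n}$ and the affine function $f'_0$. The output is the sum in
(\ref{eq:out}).

By induction on $l$, a student's $q'_{l,n}$ and $h'_{l,n}$ are linear images of
$\phi_{l,n}$ and $\psi_{l,n}$, under maps that do not depend on $n$. Hence every
student has the form (\ref{eq:free}), with parameters that are polynomials in
its weights. Only $A_l^\top A_l$ matters, so $A_l$ can be replaced by a square
matrix. Let $J_0(p,N,L)$ be the resulting number of parameters. For the class of
all widths, we prove (i) and (ii) for this larger model.

Accurate students may have diverging weights. We handle this by expanding along
a curve, as is usual in the study of border complexity \cite{Burgisser}. A
\emph{path} is a family of students whose parameters are convergent real Laurent
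series in a small $t>0$. By (F1), every semialgebraic curve of parameters
becomes a path after a substitution $t\mapsto t^k$.

\begin{lemma}\label{lem:expand}
Given a path, every nonempty open set of prompts contains a ball on which the
following holds for small $t$. Each scale is identically zero or has the form
\begin{align}
\sigma'_{l,n}=t^{\nu_{l,n}}\,\osig_{l,n}(z)\,
\bigl(1+\beta_1(z)t+\beta_2(z)t^2+\cdots\bigr),\qquad\osig_{l,n}>0.
\label{eq:expand}
\end{align}
Let $R'_l$ be the real algebra generated by $z$ and the $1/\osig_{k,n}$ with
$k<l$. Then $\phi_{l,n}$, $\psi_{l,n}$ and $s'_{l,n}:=(\sigma'_{l,n})^2$ are
uniformly convergent Laurent series with coefficients in $R'_l$. In
particular, $\os_{l,n}:=\osig_{l,n}^2\in R'_l$. Moreover,
$\beta_i\in R'_l[1/\os_{l,n}]$.
\end{lemma}

\begin{proof}
Suppose that each $\phi_{l,n}$ is a power of $t$ times an analytic function of
$(z,t)$, with coefficients in $R'_l$. Then so is $A_l\psi_{l,n}$. If this vector
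is not identically zero, then $s'_{l,n}=t^{2\nu}(\os_{l,n}+O(t))$, where
$\os_{l,n}$ is the squared norm of its leading coefficient. Shrink the ball so
that $\os_{l,n}>0$ on its closure. The binomial series gives (\ref{eq:expand})
and the claim for $\phi_{l+1,n}$.
\end{proof}

We call the functions $\osig_{l,n}$ the \emph{limiting scales}.

\subsection{Comparison with the teacher}\label{sec:compare}

\begin{proposition}\label{prop:path}
Suppose that $f'\to f$ along a path, at every point of a nonempty open set. Then
there are integers $\nu_{l,n}$ and constants $\kappa_{l,n}>0$ such that,
uniformly on compact subsets of $\Omega$,
\begin{align*}
t^{-\nu_{l,n}}\sigma'_{l,n}\to\kappa_{l,n}\sigma_{l,n}\quad((l,n)\in\cI),\qquad
f'_0\to f_0,\qquad f'_{l,n}\to f_{l,n}\quad(n\in\cN).
\end{align*}
\end{proposition}

\begin{proof}
Choose a ball as in Lemma~\ref{lem:expand} that lies in $\Omega$ and in the given
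open set.

\emph{Step 1: the fields agree.} Let $E'_l$ be the field generated over $E_0$ by
the limiting scales with $(k,n)\in\cI$ and $k\le l$. The series $f'$ has no
negative powers of $t$, and its constant coefficient is $f$. Thus $f\in E'_L$,
and Proposition~\ref{prop:field}(a) gives $E_L\subset E'_L$. On the other hand,
\begin{align*}
[E'_L:E_0]\le2^{|\cI|}=[E_L:E_0].
\end{align*}
Hence $E'_L=E_L$, no scale in $\cI$ is identically zero, and each limiting scale
doubles the degree when they are adjoined layer by layer. If
$E'_{l-1}=E_{l-1}$, then Proposition~\ref{prop:field}(b) gives
$E'_l\subset E_l$, and the degrees give equality. Therefore $E'_l=E_l$ for all
$l$.

In Steps 2 and 3, we prove by induction on $l$ that
\begin{align}
\osig_{l,n}=\kappa_{l,n}\sigma_{l,n}\qquad(n\in\cN_l).\label{eq:claim}
\end{align}
Assume this for the layers before $l$. Then $R'_l\subset R_l$. The series
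$\phi_{l,n}$, $\psi_{l,n}$ and $s'_{l,n}$ over $R_l$ are produced by
(\ref{eq:free}) with the following rule: $\sigma'_{k,n}$ is the square root of
$s'_{k,n}$ whose leading coefficient is a positive multiple of $\sigma_{k,n}$.
This rule does not refer to the ball, which has two consequences. First, a
permutation of the samples acts on $R_l$ and permutes these series in the same
way. Second, the binomial expansions in Lemma~\ref{lem:expand} are valid near
every point of $\Omega$, so these series represent the student there too.

\emph{Step 2: the student has no worse poles.} We show that, at every exterior
place $v$ of $E_{l-1}$,
\begin{align}
v(\os_{l,n})\ge v(s_{l,n})\qquad(n\in\cN_l).\label{eq:poles}
\end{align}
Let $F$ be a subfield of $E_{l-1}$. Call a ring $\cA$ with
$\CC((t))\subset\cA\subset F((t))$ \emph{good} if the leading coefficient of each
nonzero element has $v\ge0$.

Suppose that a series $x$ has leading coefficient
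$\overline x\in E_{l-1}\setminus F$, that $x\in\overline xF((t))$, and that
$x^2$ lies in a good ring $\cA$. Then $\cA+x\cA$ is a good ring over
$F(\overline x)$. Indeed, $v(\overline x)\ge0$, and $1$ and $\overline x$ are
linearly independent over $F$. Hence no cancellation occurs in $a+xb$: its
leading coefficient is that of $a$, that of $xb$, or their sum. If
$v(\overline x)=0$, the ring remains good after we also invert $x$. By Step 1
and Lemma~\ref{lem:expand}, the conditions on $\overline x$ and $F$ hold in each
of the adjunctions below.

If $v$ is at infinity, start from the ring of series with coefficients in
$\{a\in E_0:v(a)\ge0\}$, and put $\pi':=\pi$. Otherwise, start from $R_k((t))$,
adjoin the $\sigma'_{k,n}$ one at a time, invert those with $n\ne m$, and put
$\pi':=\sigma'_{k,m}$. In both cases, we have a good ring $\cA$ that contains
$\pi'$ and the entries of all $(\pi')^{j_n}\phi_{k+1,n}$. The leading
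coefficient of $\pi'$ is a nonzero constant times $\pi$.

Suppose that $k<i\le l$ and that $\cA$ contains the entries of all
$(\pi')^{j_n}\phi_{i,n}$. Then it contains the entries of
$(\pi')^{g+j_n}\psi_{i,n}$. Hence it contains the square of
\begin{align*}
\chi_{i,n}:=(\pi')^{g+j_n}\sigma'_{i,n}.
\end{align*}
If $i<l$, the leading coefficient of $\chi_{i,n}$ has $v=0$, by
(\ref{eq:claim}) and Proposition~\ref{prop:div}(c). We adjoin and invert each
$\chi_{i,n}$. The new good ring contains the entries of
$\psi_{i,n}/\sigma'_{i,n}$, so we can pass to $i+1$. At $i=l$, the relation
$\chi_{l,n}^2\in\cA$ gives $v(\pi^{2(g+j_n)}\os_{l,n})\ge0$. This is
(\ref{eq:poles}), again by Proposition~\ref{prop:div}(c).

\emph{Step 3: the zeros determine the scales.} By Step 1 and (F2), $\os_{l,n}$ is
a square in $E_{l-1}$ times $\prod_{m\in T_n}s_{l,m}$, for a unique nonempty set
$T_n\subset\cN_l$. These sets cover $\cN_l$, because $E'_l=E_l$. If $m\in T_n$,
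then $\os_{l,n}\in R_l$ has odd, and thus positive, order along every divisor on
which $s_{l,m}$ vanishes. Therefore
\begin{align*}
\prod_{n\in\cN_l}\os_{l,n}\Big/\prod_{n\in\cN_l}s_{l,n}
\end{align*}
has no interior pole. It has no exterior pole by (\ref{eq:poles}), so it is
constant. The zeros of the denominator are simple, so each $m$ lies in exactly
one $T_n$. Hence $T_n=\{\rho(n)\}$ for a permutation $\rho$ of $\cN_l$.

Every permutation of the samples that fixes $n$ fixes $\os_{l,n}$, and so fixes
$\rho(n)$. This gives first $\rho(N+1)=N+1$ and then, since $N\ge3$, $\rho(n)=n$
for all $n$. Now $\os_{l,n}/s_{l,n}$ has no pole and is constant. This proves
(\ref{eq:claim}).

\emph{Step 4: the contributions.} By Lemma~\ref{lem:expand} and
(\ref{eq:claim}), all coefficients of $f'_{l,n}$ lie in $\sigma_{l,n}E_{l-1}$, and
so does $f_{l,n}$. The sum
\begin{align*}
E_0+\sum_{(l,n)\in\cI}\sigma_{l,n}E_{l-1}
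\end{align*}
is direct, because $[E_l:E_{l-1}]=2^{|\cN_l|}$ for every $l$. We compare
coefficients in $f'=f+O(t)$ and obtain $f'_0=f_0+O(t)$ and
$f'_{l,n}=f_{l,n}+O(t)$. All these expansions converge uniformly near each point
of $\Omega$, which proves the proposition.
\end{proof}

\subsection{From training error to mechanism}\label{sec:finish}

The next lemma is proved in Appendix~\ref{app:lemmas}. For exact equality in
analytic families, a bound of this kind on the number of experiments is due to
\cite{Sontag}. Here we need it for limits with diverging parameters.

\begin{lemma}\label{lem:sample}
Let $f$ be a semialgebraic function defined over a countable field
$k_0\subset\RR$, and let $M>J$. Suppose that the entries of
$z^{(1)},\ldots,z^{(M)}$ are algebraically independent over $k_0$. If $f'\to f$
along a path at these $M$ prompts, then $f'\to f$ on a nonempty open set.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
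With probability one, the entries of the training prompts are algebraically
independent over $\QQ(\theta)$. Enlarge $\cK$ to a finite union of closed cubes
in $\Omega$ that is invariant under permutations of the samples. Fix
$z^\circ\in\cK$ and put $c_{l,n}:=\sigma_{l,n}(z^\circ)/\sigma'_{l,n}(z^\circ)$.

For a student, let $\Delta$ be the supremum over $\cK$ of all the differences in
(i) and (ii), truncated at $1$. Put $\Delta:=1$ if some $c_{l,n}$ is undefined.
Let $\omega(\varepsilon)$ be the supremum of $\Delta$ over the students with
training error at most $\varepsilon$, or zero if there are none. By (F1),
$\omega$ is semialgebraic, and it is nondecreasing.

Suppose that $\omega(0+)>0$. Then (F1) gives a path along which the training
error tends to zero and $\Delta\ge\omega(0+)/2$. But Lemma~\ref{lem:sample} and
Proposition~\ref{prop:path} give $\Delta\to0$. Hence $\omega(0+)=0$, and the
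expansion in (F1) gives $\omega(\varepsilon)\le C\varepsilon^\alpha<1$ for small
$\varepsilon\ge0$. This proves (i) and (ii).

For (iii), let $Y$ and $Y'$ be the matrices with rows $w_m^\top$ and
$(w'_m)^\top$, $m=1,\ldots,D$. The matrix $Y$ is invertible by genericity. Put
$S:=Y^{-1}Y'$. We apply (ii) for $f_{l,m}$ to the prompt in which samples $m$ and
$n$ are exchanged. This gives
\begin{align*}
|(w'_m)^\top o'_{l,n}-w_m^\top o_{l,n}|\le C\varepsilon^\alpha\qquad(m,n\le N),
\end{align*}
and hence $So'_{l,n}-o_{l,n}=O(\varepsilon^\alpha)$. The coefficient of $z_m$ in
$f_0$ is $w_m^\top\Win$, so (ii) also gives
$S\Win'-\Win=O(\varepsilon^\alpha)$. Summing over the layers proves (iii) with
$b:=\bin-S\bin'$, after we increase $C$.
\end{proof}

\begin{corollary}\label{cor}
Let the teacher be generic, with $N\ge3$ and $D\ge4$. Consider students of all
widths and head counts, and any prompt distribution with a density.
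\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} remains true when the bound on the training
error is replaced by $\Pr(|f'-f|\le\varepsilon)\ge1/2$.
\item[(b)] The mean squared error of students with fewer than $L$ layers is
bounded below by a positive constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $M=J_0+1$. Choose $C,\alpha,\varepsilon_0$ that are valid for a set of
training samples of probability greater than $1-2^{-M}$. A student as in (a) has
training error at most $\varepsilon$ with probability at least $2^{-M}$. Some
sample lies in both events, which proves (a). A shallower student has
$\sigma'_{L,N+1}=0$, which contradicts (i) for a fixed small $\varepsilon>0$. Its
mean squared error is therefore at least $\varepsilon^2/2$.
\end{proof}

\subsection{Discussion}

\begin{itemize}
\item The case $\varepsilon=0$ shows how far the non-uniqueness noted in
\cite{Hagiwara2} can go for a generic transformer. Other weights can rescale a
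layer or change the coordinates of the states. They cannot move a part of the
prediction to another layer, or change how a scale depends on the prompt. In
the setting $D=4$, $N=50$ of \cite{Hagiwara2}, all three parts of the theorem
apply.

\item The set $\cK$ need not meet the support of the training distribution. A
student that fits the teacher accurately enough on a small region therefore
follows it, layer by layer, far from that region.

\item Layer normalization is essential. Without it, (ii) fails for every
teacher with $L\ge2$; see Appendix~\ref{app:noLN}.

\item A teacher can itself be a trained transformer. The squared training loss
is semialgebraic in the weights, so it is analytic on finitely many connected
open sets whose complement is null. On each of them, the Jacobian determinant
of a gradient step is not identically zero, except for finitely many step
sizes. For the other step sizes, finitely many steps from an initialization with
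a density give generic weights with probability one. An argument of this kind is
used in \cite{Nikolaou}.
\end{itemize}

\section{The least squares estimate as the target}

Let $N\ge p+1$, and let $\ox$ and $\oy$ be the sample means. Put
\begin{align*}
V:=\frac1N\sum_{n=1}^N(x_n-\ox)(x_n-\ox)^\top,\qquad
C_{xy}:=\frac1N\sum_{n=1}^N(x_n-\ox)y_n.
\end{align*}
The least squares prediction is $\ey:=\oy+C_{xy}^\top V^{-1}(u-\ox)$. It is
rational in the prompt, so it is not the output of a teacher in
Theorem~\ref{thm:main}. We examine what remains identifiable.

\subsection{The division is done by layer normalization}

\begin{theorem}\label{thm:ls}
Fix a class of students of any depth, and let $M>J$. With probability one over
the training prompts, every path whose training error for the target $\ey$ tends
to zero has the following property. On some ball of prompts, the output tends to
$\ey$, and every entry of $V^{-1}$ is a polynomial in the prompt and the
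reciprocals $1/\osig_{l,n}$ of the limiting scales.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sample} and \ref{lem:expand}, there is a ball on which
$f'\to\ey$ and $\ey\in R'_{L+1}$. This algebra is closed under partial
derivatives. Indeed, $\os_{l,n}\in R'_l$ and
$\partial(1/\osig_{l,n})=-\partial\os_{l,n}/(2\osig_{l,n}^3)$, so we can use
induction on $l$. Hence $R'_{L+1}$ contains the entries of
\begin{align*}
d_n:=\nabla_u\frac{\partial\ey}{\partial y_n}=\frac1NV^{-1}(x_n-\ox),
\end{align*}
and therefore those of $N\sum_{n\le N}d_nd_n^\top=V^{-1}$.
\end{proof}

By (F1), such a path exists whenever the infimum of the training error in
$\TF(D',L,K')$ is zero. In the construction of \cite{Hagiwara2}, the polynomial
is a constant multiple of $1/\osig_{2,N+1}$. The next example shows that it can
also be a product of reciprocals from different layers.

\subsection{The scales are not determined}

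\begin{proposition}\label{prop:corr}
Let $p=1$ and $a\in\RR$, and put $Z:=a+\ox$. There is a path in $\TF(4,2,2)$ with
the flatten readout such that, at every prompt with $V>0$ and $Z\ne0$,
\begin{align*}
f'\to\ey,\qquad\sigma'_{1,n}\to\frac{|Z|}2,\qquad
\sigma'_{2,n}\to\frac{V}{2|Z|}.
\end{align*}
For $N=50$ and independent standard normal $x_n$, the correlation between
$1/\osig_{2,N+1}$ and $1/V$ takes every value in $[0.27,1)$ as $a$ varies.
\end{proposition}

\begin{proof}
We use the division by layer normalization of \cite{Akyurek,Hagiwara2}, and omit
the primes. Let $b_0=\one/2,b_1,b_2,b_3$ be an orthonormal basis of $\RR^4$, and
write $x_{N+1}=u$ and $y_{N+1}=0$. We take the embedding
\begin{align*}
q_{1,n}=y_nb_0+t^{-1}b_1+x_nb_2.
\end{align*}
The layers will write only to $b_1$ and $b_3$, so $x_n$ and $y_n$ remain linear
functions of the state $q_n$. We also use the linear functions
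$\mu_n:=t\,b_1^\top q_n$ and $\eta_n:=b_3^\top q_n/(2t^2)$.

By (\ref{eq:att}), a head sums, over $m\le N$, a bilinear form in $(q_n,q_m)$
times a linear image of $q_m$. Hence each of the following layers uses two heads:
\begin{align*}
h_{1,n}&=\frac1N\sum_m\mu_n\mu_m(a\mu_m+x_m)b_1
+\frac{t^2}N\sum_m(x_n\mu_m-\mu_nx_m)\mu_mb_3,\\
h_{2,n}&=\frac1N\sum_m\mu_n\eta_mx_mb_1+\frac tN\sum_mx_n\eta_my_mb_3.
\end{align*}
At the input of the first layer, $\mu_n=1$, so
$h_{1,n}=Zb_1+t^2(x_n-\ox)b_3$. Since $\sigma=\|h\|/2$, the input of the second
layer satisfies $\mu_n\to1$ and $\eta_n\to(x_n-\ox)/|Z|$. Therefore
\begin{align*}
b_1^\top h_{2,n}\to\frac V{|Z|},\qquad
\frac{b_3^\top h_{2,n}}t\to\frac{x_nC_{xy}}{|Z|},\qquad
\frac{b_3^\top q_{3,n}}{2t}\to\frac{x_nC_{xy}}V.
\end{align*}
We take $\bout=0$, $w_{N+1}=b_3/(2t)$, and $w_n=(b_0-b_3/(2t))/N$ for $n\le N$.
Then $f\to\ey$.

For normal inputs, $Z$ and $V$ are independent, and $NV$ is chi-squared with
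$N-1$ degrees of freedom. Thus ${\rm Var}(1/V)/({\rm E}[1/V])^2=2/(N-5)$. It
follows that the correlation between $|Z|/V$ and $1/V$ is
\begin{align*}
\sqrt{\frac2{\kappa(N-3)-(N-5)}},\qquad
\kappa:=\frac{{\rm E}[Z^2]}{({\rm E}|Z|)^2}.
\end{align*}
The number $\kappa$ is continuous in $a$. It equals $\pi/2$ at $a=0$ and tends to
$1$ as $a\to\infty$. For $N=50$, the corresponding correlations are
$0.263\ldots$ and $1$.
\end{proof}

The nine runs with test error below $10^{-3}$ in Table 1 of \cite{Hagiwara2} have
correlations between $0.35$ and $0.99$. Each of these values is attained by a
closed form solution of the same size. Thus a low correlation does not show that
a run lacks the closed form. We do not claim that the runs use this particular
family.

The example also shows that the constants in Theorem~\ref{thm:main} cannot be
uniform in the teacher. To see this, take generic teachers close to the path with
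$a=0$ and students on the path with $a=1$. Their outputs approach each other,
while their scales do not become proportional.

\section{Conclusion and future work}

For generic transformers with masked linear self-attention and layer
normalization, with $D\ge4$ and $N\ge3$, we showed that finitely many predictions
determine the scales, up to constant factors, and the contribution of every
layer. This holds among transformers of any width that are no deeper and read out
the same tokens, and it is stable under small errors. For the least squares
target, the limiting scales must supply the division, but the division can be
shared among the layers in different ways.

The following problems remain.
\begin{itemize}
\item The constants $C$, $\alpha$ and $\varepsilon_0$ are not explicit. Explicit
bounds are needed to certify a mechanism from a measured error, and we give no
efficient algorithm for recovering it.
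\item Step 1 of Proposition~\ref{prop:path} uses that the student has no spare
square roots. We do not know what is forced for a deeper student.
\item For the readout at the last token, we identify the scales and the
intermediate predictions, but not the full hidden states.
\item Softmax attention and feed-forward layers introduce other singularities,
and our proof does not cover them.
\end{itemize}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:sum} and \ref{lem:sample}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Consider the product, over all choices of signs, of
\begin{align*}
\sum_i\pm\frac{w_i^\top h_i}{\sqrt{h_i^\top h_i}}-c.
\end{align*}
It is a rational function of $X$ with coefficients in the field of the data. It
suffices to show that this function is nonzero.

The complex matrices $X$ with $h_1^\top h_1=0$ form an irreducible hypersurface,
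because $D-1\ge3$. For each $i>1$, the pair $(h_1,h_i)$ can be prescribed freely
in $\one^\perp\times\one^\perp$. Hence neither $w_1^\top h_1$ nor any
$h_i^\top h_i$ with $i>1$ vanishes identically on the hypersurface. Choose a point
of it at which all these functions are nonzero. As $X$ approaches this point from
outside the hypersurface, the first term tends to infinity and the others stay
bounded. Every factor of the product is then nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $k_1\subset\RR((t))$ be the field generated over $k_0$ by the $J$ parameters
of the path. The limits at $t=0$ of its bounded elements form a field
$\overline k\subset\RR$. Elements whose limits are algebraically independent over
$k_0$ are themselves independent. So $\overline k$ has transcendence degree at
most $J$ over $k_0$.

Suppose that the entries of each training prompt were algebraically dependent over
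$\overline k$. Then $Mr\le J+M(r-1)$, which contradicts $M>J$. Hence some training
prompt $z^*$ has algebraically independent entries over $\overline k$.

By (F1), the inequality $|f'(z)-f(z)|<\delta$ is decided by the signs of finitely
many nonzero polynomials $P_i(z,\delta)$ with coefficients in $k_1$. Divide each
$P_i$ by the absolute value of a coefficient of lowest order in $t$. It then has a
nonzero limit
\begin{align*}
\overline P_i(z,\delta)=\delta^{\nu_i}\bigl(p_i(z)+O(\delta)\bigr),\qquad
0\ne p_i\in\overline k[z].
\end{align*}
Suppose that all $p_i(z)\ne0$. For each sufficiently small $\delta>0$, the sign of
$P_i(z,\delta)$ for small $t$ is the sign of $p_i(z)$. So whether $f'(z)\to f(z)$
depends only on the signs of the $p_i(z)$. These signs are nonzero at $z^*$, and
hence constant near $z^*$. Since convergence holds at $z^*$, it holds on a
neighborhood.
\end{proof}

\section{A lack of uniqueness without layer normalization}\label{app:noLN}

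Remove the centering and the division from (\ref{eq:att})--(\ref{eq:skip}), and
take any teacher with $L\ge2$. Add one coordinate that holds the constant $1$, one
scratch coordinate that starts at zero, and one head. The new head adds a number
$c$ to the scratch coordinate in layer 1 and subtracts it in layer 2. Give the
scratch coordinate of the last token the readout weight $1$. This student has the
same output as the teacher, but $f'_{1,N+1}=f_{1,N+1}+c$, where $c$ is arbitrary.

\end{document}
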